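\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\cut}{\mathbf{cut}}
\newcommand{\vol}{\mathbf{vol}}
\newcommand{\Ov}{\mathcal{O}_R}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}
\title{Flow-Based Local Graph Clustering\\ in Time Sublinear in the Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flow-based methods improve a seed set $R$ while examining only a nearby part of a graph. Veldt, Klymko and Gleich showed that in an unweighted graph, their seed-penalized conductance with locality parameter $\varepsilon$ can be minimized by reading $O((1+1/\varepsilon)\vol(R))$ edges. We show that if a factor $1+\delta$ is allowed, the cost is governed by the number of nodes in the target cluster, and the volume does not enter. Our first contribution is a randomized meta-procedure for graphs with arbitrary positive weights. For a target $T\supseteq R$ of conductance $\phi$ and fixed $\delta$, it retains their cut improvement guarantee up to $1+\delta$ using $\Ot(|T|/\phi)$ neighbor samples, flow problems with $\Ot(|T|)$ edges, and $(|T|/\phi)^{1+o(1)}$ time. None of these bounds depends on degrees, weights, or the size of the graph. Our second contribution is a lower bound: $\Omega(|T|/\phi)$ probes are necessary, even in simple unweighted graphs, and exact minimization requires $\Omega(\vol(R))$.
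\end{abstract}

\section{Introduction}
In local graph clustering one is given some nodes of a hidden cluster and looks for a set of low conductance around them, without processing the whole graph. Flow-based methods do this by minimizing a ratio of cut size to overlap with the seeds~\cite{LR04,AL08,OZ14,VGM16}. Veldt, Klymko and Gleich~\cite{VKG19} extended this ratio with strict and soft penalties for leaving out seeds. They proved that in an unweighted graph it can be minimized on a subgraph of volume $O((1+1/\varepsilon)\vol(R))$, where $R$ is the seed set and $\varepsilon$ is a locality parameter.

A bound in terms of volume has two weaknesses. The first is that a good cluster is often dense. If a cluster of $n$ nodes has volume $\Theta(n^2)$, reading its edges costs the square of the output size, however fast the flow solver is. The second is that with arbitrary weights, the volume of a set says nothing about how many edges it has. The image segmentation experiments of~\cite{VKG19} use such weights, but the guarantees there are proved only for unweighted graphs. The bounds that we know for other flow-based cut improvement methods are also at least linear in $\vol(R)$.

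\paragraph{Our Contributions}
We give a meta-procedure that minimizes seed-penalized conductance to within a factor $1+\delta$ by sampling neighbors. It accepts all the seed penalties of~\cite{VKG19} and arbitrary positive edge weights. Theorem~\ref{thm:main} is the general statement. In the setting of the cut improvement theorem of~\cite{VKG19}, where $R$ lies in a target $T$ and $\varepsilon$ is a small constant times $\vol(R)/\vol(T)$, the comparison for fixed $\delta$ is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & Veldt et al.~\cite{VKG19} & this paper\\
\hline
edge weights & unit & arbitrary\\
solution & exact & factor $1+\delta$, randomized\\
edges in the largest flow problem & $O(\vol(T))$ & $\Ot(|T|)$\\
probes of the graph & $O(\vol(T))$ & $\Ot(|T|/\phi(T))$\\
runtime & $\mathrm{poly}(\vol(T))$ & $(|T|/\phi(T))^{1+o(1)}$\\
\hline
\end{tabular}
\end{center}
For a dense cluster of constant conductance, the new runtime is about the square root of the volume. For simple graphs of minimum degree $d$, a second procedure makes $\Ot(\vol(T)/\min\{d,\phi(T)d^2\})$ probes, up to one factor $\log|V|$ (Theorem~\ref{thm:simple}).

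We then show that the probe bound in the table is optimal up to logarithms, and the runtime up to the $o(1)$ in the exponent (Theorem~\ref{thm:lower}). The same examples show that neither an exact nor a deterministic algorithm can go below $\vol(R)$. In unweighted graphs of small degree our bounds give no gain, and the earlier algorithms remain preferable there.

\section{Background and Related Work}
Let $G=(V,E)$ be an undirected graph with positive weights $\omega_{uv}$ and no loops or isolated nodes. For disjoint sets, $e(A,B)$ is the total weight of the edges between $A$ and $B$. We write $d_v$ for the weighted degree, $\vol(S)=\sum_{v\in S}d_v$, and $\cut(S)=e(S,\bar S)$. Conductance and its one-sided version are
\[
\phi(S)=\frac{\cut(S)}{\min\{\vol(S),\vol(\bar S)\}},\qquad \psi(S)=\frac{\cut(S)}{\vol(S)}.
\]

Our algorithms access $G$ through two kinds of \emph{probe}. One returns $d_v$. The other returns a random neighbor $u$ of $v$, chosen with probability $\omega_{uv}/d_v$. In an unweighted graph this reads one random entry of an adjacency array, and in a weighted graph it is one lookup in an alias table. Probes, arithmetic on reals, and drawing a uniform random number each count as one step.

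\subsection{Seed-Penalized Conductance}
Fix a nonempty seed set $R$, a parameter $\varepsilon\ge0$, and penalties $p_r\in[0,\infty]$ for $r\in R$. The value $p_r=\infty$ marks a strict seed, which must be in the output. The overlap score of~\cite{VKG19} can be written as
\[
\Ov(S)=\vol(R)-D(S),\qquad D(S)=\varepsilon\,\vol(S\setminus R)+\sum_{r\in R\setminus S}(1+p_r)d_r .
\]
We call $S$ \emph{feasible} if $\Ov(S)>0$. Its seed-penalized conductance is then $\pi_R(S)=\cut(S)/\Ov(S)$, and otherwise $\pi_R(S)=\infty$. Since $\Ov(S)\le\vol(S\cap R)$, we have $\pi_R(S)\ge\psi(S)$. Also $\pi_R(R)\le1$. For $\alpha>0$,
\begin{equation}\label{eq:threshold}
\pi_R(S)<\alpha\quad\Longleftrightarrow\quad \cut(S)+\alpha D(S)<\alpha\,\vol(R).
\end{equation}
When all $p_r$ are zero, this is the objective of~\cite{AL08,OZ14,VGM16}.

\subsection{Strongly-Local Flow Methods}
Lang and Rao~\cite{LR04} optimize over subsets of $R$, and Andersen and Lang~\cite{AL08} allow the set to grow at the price of global flow computations. Orecchia and Zhu~\cite{OZ14} made the latter approach local. For $\varepsilon\le1$, their algorithms take time $\Ot((\vol(R)/\varepsilon)^{1.5})$ with exact flows and $\Ot(\vol(R)/(\varepsilon\phi(S)))$ with approximate flows, where $S$ is the output. The procedures of~\cite{VGM16,VKG19} alternate between solving a local cut problem and reading all edges at the nodes whose sink arcs are saturated. Fountoulakis et al.~\cite{FLGM23} survey this area.

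We keep the alternation between solving and exploring, and change both steps. Our exploration is random. Forster et al.~\cite{FNSYY20} also use random choices for local cut detection, arguing that a choice is likely to fall on the desired side of an unknown cut. Their bounds depend on the volume of that cut's smaller side.

\subsection{Cut Sampling and Maximum Flows}
Estimating cuts from sampled edges goes back to Karger~\cite{Kar99}. Lee~\cite{Lee14} and Agarwal et al.~\cite{AKLP22} construct sparsifiers with additive error in time sublinear in the number of edges. We borrow the idea of allowing an additive error for each node. Their algorithms sample from the whole graph, whereas we must discover which nodes are worth sampling. We use three published results.
\begin{compactitem}
\item[(F1)] (Bencz\'ur and Karger~\cite{BK15}.) Given an unweighted multigraph on $n$ nodes and $\eta,\beta\in(0,1)$, one can compute in nearly linear time a reweighted subgraph that, with probability at least $1-\beta$, has $O(n\eta^{-2}\log(n/\beta))$ edges and preserves every cut within a factor $1\pm\eta$.
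\item[(F2)] (Chen et al.~\cite{CKL22}; van den Brand et al.~\cite{BCK23}.) A maximum flow and a minimum cut in a network with $Q$ arcs and integer capacities polynomial in $Q$ can be found deterministically in time $Q^{1+o(1)}$.
\item[(F3)] (Karger and Stein~\cite{KS96}.) For each integer $j\ge1$, a connected weighted graph on $n$ nodes has at most $n^{2j}$ cuts whose value is at most $j$ times the minimum.
\end{compactitem}
We also need a standard tail bound, in a form that permits adaptive choices.

\begin{lemma}\label{lem:poisson}
Suppose that each $Y_i$, conditioned on the past, is Poisson with a mean $a_i$ determined by the past. Let $\eta\in(0,1]$ and $t>0$. With probability at least $1-2e^{-t}$, all $j$ satisfy
\[
\Big|\sum_{i\le j}(Y_i-a_i)\Big|\le\eta\sum_{i\le j}a_i+t/\eta .
\]
\end{lemma}
\begin{proof}
For $s=\pm\eta$, the process $\exp\big(\sum_{i\le j}(sY_i-(e^s-1)a_i)\big)$ is a nonnegative martingale of mean one. By Ville's maximal inequality, it ever exceeds $e^t$ with probability at most $e^{-t}$. Take logarithms and use $e^s-1\le s+\eta^2$.
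\end{proof}

\subsection{Diffusion Based Clustering Algorithms}
PageRank methods~\cite{ACL06} can start from a single seed, but lose a square root in conductance. Their runtimes, including the recent ones in~\cite{WY26,CWY26}, are also expressed through the volume of the target. Monte Carlo estimates of PageRank can avoid dependence on degrees~\cite{BBCT14}. Our results provide this independence for cut improvement, where the guarantee is linear in the target's conductance.

\section{Local Clustering from Neighbor Samples}
This section states the main theorem, derives a cut improvement guarantee from it, and reduces its proof to a threshold test. Sections~\ref{sec:meta} and~\ref{sec:impl} construct the test.

\subsection{The Main Result}
The \emph{effective size} of a feasible set $T$ is
\[
N(T)=|T|\cdot\frac{\vol(R)}{\Ov(T)} .
\]
This is $O(|T|)$ whenever $T$ attains a constant fraction of the largest possible overlap score. Given an integer $N\ge|R|$ and $\phi_0\in(0,1]$, we call a feasible set $T$ \emph{admissible} if $N(T)\le N$ and $\psi(T)\ge\phi_0$. It need not contain $R$. Below, $\Ot$ hides powers of $\log(2N/(\delta\phi_0\beta))$.

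\begin{theorem}\label{thm:main}
Let $G$ have arbitrary positive weights. Given $R$, $\varepsilon$, the seed penalties, $N$, $\phi_0$, and $\delta,\beta\in(0,1)$, a randomized algorithm returns a set $S$ and a number $\hat\alpha$ such that, with probability at least $1-\beta$,
\[
\pi_R(S)\le\hat\alpha\le(1+\delta)\,\pi_R(T)\qquad\text{for every admissible }T.
\]
It solves $\Ot(1/(\delta\phi_0))$ maximum flow problems, each with $\Ot(N/\delta^3)$ arcs. In expectation it makes $\Ot(N/(\delta^3\phi_0))$ probes and takes time $\Ot\big((N/\delta^3)^{1+o(1)}/(\delta\phi_0)\big)$.
\end{theorem}

In particular, $T$ may be the minimizer of $\pi_R$. The two parameters need not be known separately. Given a budget $A$, run the algorithm for each power of two $N\in[|R|,A]$ with $\phi_0=N/A$, and keep the answer with the least $\hat\alpha$. Every feasible $T$ with $2\max\{|R|,N(T)\}/\psi(T)\le A$ is admissible in one of these runs.

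\subsection{Cut Improvement Guarantee}
The next statement has the hypotheses and the constant $C$ of~\cite[Theorem~1]{VKG19}, and its proof follows theirs.

\begin{corollary}
Let $R\subseteq T$, with $\vol(T)\le\vol(\bar T)$, $\vol(R)=\gamma\vol(T)$ for some $\gamma\in(0,1)$, and $\phi(T)\ge\phi_0$. Let
\[
\frac{2\vol(R)}{\vol(V)-2\vol(R)}\le\varepsilon<\frac{\gamma}{1-\gamma},\qquad C=\frac1{\gamma+\varepsilon\gamma-\varepsilon}.
\]
If $N\ge\gamma C|T|$, then with probability at least $1-\beta$ the output $S$ contains all strict seeds and satisfies $\phi(S)\le(1+\delta)C\phi(T)$. When $\varepsilon\le\gamma/2$, it suffices to take $N\ge2|T|$.
\end{corollary}
\begin{proof}
We have $\Ov(T)=\vol(T)/C$. Hence $\pi_R(T)=C\phi(T)$ and $N(T)=\gamma C|T|$, so $T$ is admissible. A feasible set $S$ contains the strict seeds and has $\vol(S)\le(1+1/\varepsilon)\vol(R)\le\vol(V)/2$. Therefore $\phi(S)=\psi(S)\le\pi_R(S)$, and Theorem~\ref{thm:main} gives the bound. If $\varepsilon\le\gamma/2$, then $\gamma C\le2$.
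\end{proof}

\subsection{Reduction to a Threshold Test}
From now on $\eta=1/\lceil100/\delta\rceil$. For $\alpha\in[\phi_0,1]$, an \emph{$\alpha$-test with error $\beta'$} is a procedure that either returns a set or fails, and has two properties.
\begin{compactitem}
\item[(T1)] The probability that it returns a set $S$ with $\pi_R(S)\ge\alpha$ is at most $\beta'$.
\item[(T2)] If some admissible $T$ has $\pi_R(T)\le(1-20\eta)\alpha$, it returns a set with probability at least $1/2$.
\end{compactitem}

\begin{lemma}\label{lem:search}
The output required in Theorem~\ref{thm:main} can be obtained from $\Ot(1)$ tests with error $\beta'=\beta/\Ot(1)\le1/8$.
\end{lemma}
\begin{proof}
Let $\alpha_j=(1-\eta)^j$, and let $J$ be the last index with $\alpha_J\ge\phi_0$. Regard index $0$ as successful, with the set $R$, and index $J+1$ as unsuccessful. Binary search finds a successful index $j$ next to an unsuccessful index $j+1$ in at most $q=\lceil\log_2(J+2)\rceil$ steps. Each step repeats the test $q'=\lceil\log_2(2q/\beta)\rceil$ times and succeeds if any repetition returns a set. Output the set $S$ found at $j$, and $\hat\alpha=\alpha_j$.

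Take $\beta'=\beta/(8qq')$. With probability at least $1-\beta$, every returned set is correct and every step at which the hypothesis of (T2) holds succeeds. Then $\pi_R(S)\le\alpha_j$, and every admissible $T$ has $\pi_R(T)>(1-20\eta)\alpha_{j+1}$. For $j=J$ the latter follows from $\pi_R(T)\ge\psi(T)\ge\phi_0$. Finally, $(1-20\eta)(1-\eta)\ge1/(1+\delta)$.
\end{proof}

\section{The Sampling Meta-Procedure}\label{sec:meta}
The test keeps a set $U\supseteq R$ of explored nodes. The neighbors of $U$ may be too numerous to list, so all edges from a node to $V\setminus U$ are represented by a single arc to the sink. Suppose that this network has no small cut although a good target $T$ exists. Only a limited amount of flow can cross the boundary of $T$, so some flow must leave $U$ towards unexplored nodes of $T$. We find those nodes by following the departing flow at random.

\paragraph{Parameters.}
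Set
\[
F=\alpha\vol(R),\qquad \lambda=\eta\phi_0,\qquad \mu=\eta F/N,\qquad w_v=\lambda d_v+\mu .
\]
We call $w_v$ the \emph{price} of $v$, and write $w(S)=\sum_{v\in S}w_v$. A bound on $w(U)$ controls both the volume and the size of $U$. Since $\phi_0\le\alpha$ and $|R|\le N$, we have $w(R)\le2\eta F$. We also set
\[
h=1+\ln\frac1\lambda,\quad K=\Big\lceil\frac{32h}{\lambda}\Big\rceil,\quad m=\Big\lceil\frac{300hN}{\eta}\Big\rceil,\quad \Lambda=\ln\frac{12m}{\beta'},\quad g=\frac{\eta\mu}{\Lambda}.
\]

\paragraph{Local Graph Operations.}
We store a multigraph $\Gamma$ on $U$ whose edges all have weight $g$. For each $v\in U$ we store an estimate $z_v$ of the unknown quantity $o_v=e(\{v\},V\setminus U)$. There are three operations, each using fresh randomness.
\begin{compactitem}
\item \alg{Admit}$(u)$. Sample a Poisson number of neighbors of $u$, with mean $d_u/g$. For each sample $v$ that lies in $U$, add a copy of $uv$ to $\Gamma$. Then add $u$ to $U$ and set $z_u=\max\{d_u,w_u\}$.
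\item \alg{Refresh}$(v)$. Sample a Poisson number of neighbors of $v$, with mean $\Lambda d_v/(\eta w_v)$. If $Y$ samples lie outside $U$, put $\hat o_v=Y\eta w_v/\Lambda$ and replace $z_v$ by $\min\{z_v,(\hat o_v+w_v)/(1-\eta)\}$.
\item \alg{Trial}$(v)$. Sample up to $\lceil1/\lambda\rceil$ neighbors of $v$, stopping at the first one outside $U$. If such a node $u$ is found, \emph{nominate} it with probability $\mu/w_u$.
\end{compactitem}
The estimates never increase, and they always satisfy $w_v\le z_v\le w_v/\lambda$.

\paragraph{The Local Network.}
Let $\Gamma'$ be a graph on $U$ whose cuts are within a factor $1\pm\eta$ of those of $\Gamma$. For now one may take $\Gamma'=\Gamma$. We allow this property to fail, over the whole run, with probability $\beta'/2$. The network $H$ on $U\cup\{s,t\}$ has
\begin{compactitem}
\item the undirected edges of $\Gamma'$, with weights multiplied by $(1-\eta)^{-2}$;
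\item an arc from $s$ to each $r\in R$, of capacity $\alpha(1+p_r)d_r$;
\item an arc from each $v\in U$ to $t$, of capacity $2\mu$ if $v\in R$ and $2\mu+\alpha\varepsilon d_v$ otherwise;
\item an \emph{exit arc} from each $v\in U$ to $t$, of capacity $z_v$.
\end{compactitem}
An implementation may round capacities upward by a total of at most $\mu$. All capacities are then truncated at $F$, which does not affect the cuts of value below $F$. Algorithm~\ref{alg:meta} gives the test.

\begin{algorithm}[t]
\caption{\alg{Sampling Meta-Procedure}}\label{alg:meta}
\begin{algorithmic}
\STATE \textbf{Input:} probe access to $G$; $R$, $\varepsilon$, penalties, $\alpha$, $N$, $\phi_0$, $\eta$, $\beta'$
\STATE \textbf{Limits:} fail if the number of trials would exceed $m$, or $w(U)$ would exceed $m\mu$
\STATE Start from $U=\emptyset$ and \alg{Admit} the nodes of $R$ one at a time
\FOR{$K$ rounds}
\STATE \textbf{1. Solve the Local Flow Problem}
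\STATE Compute a maximum $s$-$t$ flow in $H$
\STATE If its value is below $F$, \textbf{return} the nodes of $U$ on the source side of a minimum cut
\STATE Scale the flow to value $F$; let $x_v$ be the smaller of $z_v$ and the flow on the exit arc of $v$
\STATE \textbf{2. Follow the Flow out of $U$}
\FORALL{$v\in U$}
\STATE Draw $k_v$ from the Poisson distribution with mean $\lambda x_v/\mu$
\STATE Run \alg{Trial}$(v)$ $k_v$ times; if $k_v>0$, run \alg{Refresh}$(v)$
\ENDFOR
\STATE \alg{Admit} the distinct nominated nodes one at a time
\ENDFOR
\STATE \textbf{fail}
\end{algorithmic}
\end{algorithm}

The set $U$ depends on the samples, so we first check that the estimates remain accurate under this dependence. Write $e_H(S)$ for the weight in $H$, before rounding and truncation, of the edges between $S$ and $U\setminus S$. Put
\[
o_v^+=(1+3\eta)o_v+3w_v .
\]
A refresh is \emph{accurate} if $|\hat o_v-o_v|\le\eta o_v+w_v$. In that case
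\begin{equation}\label{eq:refresh}
o_v\le\frac{\hat o_v+w_v}{1-\eta}\le o_v^+ .
\end{equation}

\begin{lemma}\label{lem:accurate}
Conditioned on the past, each refresh is accurate with probability at least $1-2e^{-\Lambda}$. With probability at least $1-\beta'$, all refreshes are accurate, and at the start of every round all $S\subseteq U$ satisfy
\begin{equation}\label{eq:accurate}
e(S,U\setminus S)-2\mu|S|\ \le\ e_H(S)\ \le\ (1+5\eta)\,e(S,U\setminus S)+2\mu|S| .
\end{equation}
\end{lemma}
\begin{proof}
In a refresh, $Y$ is Poisson with mean $\Lambda o_v/(\eta w_v)$, so the first claim is Lemma~\ref{lem:poisson} with $t=\Lambda$. There are at most $m$ refreshes.

At most $m$ nodes are admitted. Number them in order of admission, and fix a nonempty index set $I\subseteq\{1,\dots,m\}$. At any time let $S$ consist of the admitted nodes with indices in $I$. Let $Y_i$ count the edges added to $\Gamma$ at the $i$th admission that cross between $S$ and $U\setminus S$. The $i$th node is chosen before its samples are drawn. Thus $Y_i$ is conditionally Poisson, and its mean is $1/g$ times the weight joining that node to earlier nodes on the opposite side. These means add up to $e(S,U\setminus S)/g$. By Lemma~\ref{lem:poisson} with $t=\Lambda|I|$, except with probability $2e^{-\Lambda|I|}$ we have at all times
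\[
|\cut_\Gamma(S)-e(S,U\setminus S)|\le\eta\,e(S,U\setminus S)+\mu|I| .
\]
The failure probabilities over all $I$ add up to at most $2\sum_{j\ge1}(me^{-\Lambda})^j\le4me^{-\Lambda}$. Every nonempty $S\subseteq U$ arises from an index set of size $|S|$. Passing to $\Gamma'$ and multiplying by $(1-\eta)^{-2}$ gives~\eqref{eq:accurate}, because $\eta\le1/100$. The total failure probability is at most $6me^{-\Lambda}+\beta'/2=\beta'$.
\end{proof}

\begin{theorem}\label{thm:test}
Algorithm~\ref{alg:meta} is an $\alpha$-test with error $\beta'$. It explores at most $m$ nodes, and its expected number of probes is $O(Nh\Lambda/(\eta^3\phi_0))$.
\end{theorem}
\begin{proof}
We check (T1), then (T2), and then count the probes.

\paragraph{Correctness of a Returned Set.}
Assume the event of Lemma~\ref{lem:accurate}. The value $o_v$ can only decrease as $U$ grows, so~\eqref{eq:refresh} gives $z_v\ge o_v$ at all times. If $S$ is returned, its cut contains no truncated arc, and
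\[
F>\alpha D(S)+2\mu|S|+e_H(S)+\sum_{v\in S}z_v\ge\alpha D(S)+\cut(S).
\]
By~\eqref{eq:threshold}, $\pi_R(S)<\alpha$. This proves (T1).

\paragraph{Notation for the Target.}
Let $T$ be admissible with $\pi_R(T)\le(1-20\eta)\alpha$. Put $c=\cut(T)$ and $M=\alpha\Ov(T)=F-\alpha D(T)$. The assumptions on $T$ give
\begin{equation}\label{eq:target}
c\le(1-20\eta)M,\qquad \mu|T|\le\eta M,\qquad w(T)\le\eta c+\mu|T|\le2\eta M .
\end{equation}
We measure progress by
\[
\Phi=\sum_{u\in T\setminus U}h\,w_u+\sum_{v\in T\cap U}w_v\ln\frac{z_v}{w_v}.
\]
This potential is nonnegative, never increases, and starts at no more than $2\eta hM$. Admitting a node $u\in T$ lowers it by at least $w_u$, since $\ln(z_u/w_u)\le h-1$.

For the analysis, imagine that a round in which a limit is exceeded is completed before the algorithm fails. Call a round \emph{regular} if it reaches Step~2 and~\eqref{eq:accurate} holds at its start. Condition on the history up to Step~2 of a regular round. Let $X=T\cap U$. For $v\in X$, split $o_v=a_v+b_v$, where $a_v=e(\{v\},T\setminus U)$ and $b_v=e(\{v\},V\setminus(T\cup U))$. With $b=\sum_{v\in X}b_v$ we have $b+e(X,U\setminus X)\le c$.

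\paragraph{Bounding the Exit Flow Below.}
All $F$ units of flow leave $\{s\}\cup X$. Since $R\subseteq U$, we have $D(X)\le D(T)$. Allowing $\mu$ for rounding,
\[
F\le\alpha D(T)+2\mu|T|+e_H(X)+\mu+\sum_{v\in X}x_v .
\]
By~\eqref{eq:accurate}, $e_H(X)\le c-b+5\eta c+2\mu|T|$. Together with~\eqref{eq:target}, this yields
\begin{equation}\label{eq:exit}
\sum_{v\in X}x_v\ge b+M-c-10\eta M .
\end{equation}

\paragraph{Progress in One Round.}
The surplus over $b$ in~\eqref{eq:exit} has two possible explanations. Some estimates $z_v$ may be out of date, or the flow may be heading into $T\setminus U$. Refreshes profit from the first and trials from the second. Put $Z_v=\max\{z_v,o_v^+\}$. We use $1-e^{-y}\ge0.63y$ for $y\in[0,1]$.

Since $\mu\le w_v$ and $\lambda x_v\le w_v$, a node $v\in X$ receives an accurate refresh with probability at least
\[
(1-e^{-\lambda x_v/w_v})(1-2e^{-\Lambda})\ge\frac{\lambda x_v}{2w_v}.
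\]
By~\eqref{eq:refresh}, this lowers $\Phi$ by at least $w_v\ln(Z_v/o_v^+)\ge w_v(1-o_v^+/Z_v)$.

A trial from $v$ finds some node outside $U$ with probability at least
\[
1-e^{-o_v/(\lambda d_v)}\ge1-e^{-o_v/w_v}\ge\frac{o_v}{o_v+w_v}\ge\frac{o_v}{Z_v}.
\]
It therefore finds a particular neighbor $u\notin U$ with probability at least $\omega_{uv}/Z_v$. By Poisson thinning, the number of nominations of $u$ is Poisson with mean at least $\lambda\xi_u/w_u$, where
\[
\xi_u=\sum_{v\in X}\frac{x_v}{Z_v}\,\omega_{uv}\le d_u\le\frac{w_u}{\lambda}.
\]
Hence $u$ is admitted with probability at least $\lambda\xi_u/(2w_u)$. Moreover, $\sum_{u\in T\setminus U}\xi_u=\sum_{v\in X}x_va_v/Z_v$.

Adding the two contributions, the expected decrease of $\Phi$ is at least
\begin{align*}
\frac\lambda2\sum_{v\in X}x_v\Big(1-\frac{o_v^+-a_v}{Z_v}\Big)
&=\frac\lambda2\sum_{v\in X}\Big(x_v-\frac{x_v}{Z_v}\,(b_v+3\eta o_v+3w_v)\Big)\\
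&\ge\frac\lambda2\Big((1-3\eta)\sum_{v\in X}x_v-b-3w(T)\Big)\\
&\ge\frac\lambda2\,(M-c-19\eta M)\ \ge\ \frac{\lambda\eta M}{2}.
\end{align*}
The second line uses $x_v\le Z_v$ and $o_v\le Z_v$. The third uses~\eqref{eq:target}, \eqref{eq:exit}, and $b+M-c\le M$.

\paragraph{Bounding the Failure Probability.}
The potential starts at no more than $2\eta hM$, so the expected number of regular rounds is at most $4h/\lambda$. In each round $\sum_vx_v\le F$, so the expected total number of trials is at most $K\lambda F/\mu\le33hN/\eta$. A trial adds at most $\mu$ to $w(U)$ in expectation. The expected final value of $w(U)$ is thus at most $2\eta F+33hF\le34hF$, whereas $m\mu\ge300hF$.

If no set is returned, then \eqref{eq:accurate} fails, or all $K$ rounds are regular, or one of the two limits is exceeded. By Lemma~\ref{lem:accurate} and Markov's inequality, each of these four events has probability at most $1/8$. This proves (T2).

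\paragraph{Counting Probes.}
The limit on $w(U)$ gives $|U|\le m$ and $\vol(U)\le m\mu/\lambda$. Admissions therefore draw at most $m\Lambda/(\eta\lambda)$ samples in expectation. Each of the at most $m$ refreshes draws at most $\Lambda/(\eta\lambda)$ samples in expectation, and each trial makes $O(1/\lambda)$ probes. The total is $O(m\Lambda/(\eta\lambda))$, as claimed.
\end{proof}

\section{The Sparsified Implementation}\label{sec:impl}

\subsection{Keeping the Flow Problems Small}
The graph $\Gamma$ can have about $N/\phi_0$ edges. Using it in every round would cost a second factor $1/\phi_0$ in time. We avoid this by combining (F1) with the logarithmic method of Bentley and Saxe~\cite{BS80}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The edges of $\Gamma$ arrive in at most $K+1$ batches, one for $R$ and one per round. Whenever a dyadic interval of batches is complete, apply (F1) with fresh randomness to the edges of $\Gamma$ in that interval. Use failure probability $\beta'/(4K+4)$, and let the test fail if the size bound in (F1) is violated. There are at most $2K+2$ intervals, so all calls succeed with probability at least $1-\beta'/2$. This is the allowance made for $\Gamma'$ in Section~\ref{sec:meta}. A successful call preserves all cuts, so later adaptive choices do not affect its guarantee.

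At any time the batches received so far split into $O(\log K)$ complete dyadic intervals. Let $\Gamma'$ be the union of their sparsifiers. Its cuts are within $1\pm\eta$ of those of $\Gamma$, and $H$ has at most $Q$ arcs for a fixed integer $Q=\Ot(m/\eta^2)=\Ot(N/\delta^3)$ with $Q\ge m$. Each edge of $\Gamma$ belongs to $O(\log K)$ intervals. Sparsification thus takes time nearly linear in the number of probes plus $Km$.

Round each capacity up to a multiple of $\mu/Q$, which adds at most $\mu$ in total. After truncation at $F$, the capacities in these units are integers no larger than $QN/\eta\le Q^2$. By (F2) each flow problem takes time $Q^{1+o(1)}$, and there are at most $K=\Ot(1/(\delta\phi_0))$ per test. Membership in $U$ is checked with a balanced search tree. Theorem~\ref{thm:test} and Lemma~\ref{lem:search} complete the proof.
\end{proof}

\subsection{Simple Graphs of Large Minimum Degree}
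In a simple graph with large degrees, a set with a small cut has many nodes. There are then fewer cuts to estimate, and a coarser sample is enough. This variant combines Karger's sampling argument~\cite{Kar99} with the saturation argument of~\cite{OZ14,VGM16,VKG19}.

\begin{theorem}\label{thm:simple}
Let $G$ be simple and unweighted, with all degrees at least $d$. Given also $B\ge\vol(R)$, the output guarantee of Theorem~\ref{thm:main} can be achieved for all feasible $T$ with $\psi(T)\ge\phi_0$ and $\vol(T)\vol(R)/\Ov(T)\le B$, using in expectation
\[
\Ot\Big(\frac{B\log|V|}{\delta^3\min\{d,\phi_0d^2\}}\Big)
\]
probes. Here $\Ot$ hides powers of $\log(2/(\delta\phi_0\beta))$.
\end{theorem}
\begin{proof}
By the proof of Lemma~\ref{lem:search}, it suffices to give an $\alpha$-test for these targets. Put $F=\alpha\vol(R)$, $\theta=\max\{\phi_0,F/B\}$, and $\kappa=\frac12\min\{d,\theta d^2\}$. Join each $v\in V$ to one new node by an edge of weight $\theta d_v$. A nonempty set $S\subseteq V$ then has cut value $q(S)=\cut(S)+\theta\vol(S)$. A node of $S$ has at least $d/2$ neighbors outside $S$ or at least $d/2$ inside, so $q(S)\ge\kappa$.

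Let $\Lambda=6\ln(2|V|/\beta')$ and $g=\eta^2\kappa/\Lambda$. For each ordered pair of adjacent nodes, create independently a Poisson number of arcs with mean $1/g$. Let $\widehat\cut(S)$ be $g$ times the number of arcs leaving $S$. By Lemma~\ref{lem:poisson} with $t=\Lambda q(S)/\kappa$,
\[
|\widehat\cut(S)-\cut(S)|\le2\eta\,\cut(S)+\eta\theta\,\vol(S)
\]
except with probability $2e^{-t}$. By (F3) this holds for all $S$ except with probability $\sum_{j\ge1}2(|V|+1)^{2j+2}e^{-\Lambda j}\le\beta'$.

Give each sampled arc capacity $g/(1-2\eta)$. Add the source and sink arcs that represent $\alpha D$, and a further capacity $2\eta\theta d_v$ from each node $v$ to the sink. The capacity of the cut at $S$ is then at least $\alpha D(S)+\cut(S)$ and at most $\alpha D(S)+(1+5\eta)\cut(S)+4\eta\theta\vol(S)$. The test returns a minimum cut if its value is below $F$. The lower estimate gives (T1). A target as in (T2) has $\theta\vol(T)\le M$, where $M=\alpha\Ov(T)$, so its capacity is at most $F-11\eta M$. This gives (T2).

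Find the cut by breadth-first augmenting paths, stopping if the flow value reaches $F$. The arcs out of a node are needed only once its capacity to the sink is saturated, and we generate them at that moment by neighbor probes. Saturated nodes stay saturated, so their total volume is at most $F/(2\eta\theta)\le B/(2\eta)$. The expected number of probes is $O(|R|+B/(\eta g))$, and $|R|\le B/d$.
\end{proof}

For $\varepsilon>0$, every $T$ with $\Ov(T)\ge\frac12\vol(T\cap R)>0$ satisfies $\vol(T)\le(2+1/\varepsilon)\Ov(T)$. For such targets we may take $B=(2+1/\varepsilon)\vol(R)$. Up to logarithms and powers of $\delta$, the volume bound of~\cite{VKG19} is then divided by $\min\{d,\phi_0d^2\}$.

\section{Lower Bounds}
For the lower bound we let an algorithm read any chosen position of an adjacency list, which includes neighbor sampling as a special case. As usual for local algorithms, it may probe and output only seeds and nodes that earlier probes have revealed.

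\begin{theorem}\label{thm:lower}
Let $k,b,a$ be positive integers with $a\le4b$ and $b\le k/16$. Let $\varepsilon\in(0,1]$ and $\delta=a/(4b)$. There is a simple unweighted graph of minimum degree $a$, with a set $R$ of $k$ strict seeds, in which the minimizer $T$ of $\pi_R$ satisfies
\[
|T|=2k,\qquad N(T)\le3k,\qquad \phi(T)=\Theta(b/k),\qquad \vol(R),\vol(T)=\Theta(k^2).
\]
Suppose that an algorithm finds a $(1+\delta)$-approximate minimizer with probability at least $1/2$ for every ordering of the adjacency lists. Then for some ordering its expected number of probes is at least
\[
\frac{k^2}{16a}=\Omega\Big(\frac{N(T)}{\delta\,\phi(T)}\Big).
\]
\end{theorem}
\begin{proof}
Let $R$ be a clique, and join it to an independent set $A$ of $k$ nodes by an $a$-regular bipartite graph. Join every seed also to the same $b$ nodes of a second clique $W$. Each seed has degree $\Delta=k-1+a+b\ge k$. Make $W$ so large that $\varepsilon(|W|-1)>\vol(R)$. The feasible sets are exactly those consisting of $R$ and some number $j$ of nodes of $A$, and their scores are
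\[
\pi_j=\frac{kb+(k-j)a}{k\Delta-\varepsilon ja}.
\]
Since $\pi_j<1\le1/\varepsilon$, these decrease with $j$. Thus $T=R\cup A$, and its stated parameters follow from $a\le k/4$. For $j\le k/2$, writing $y=a/b\le4$,
\[
\frac{\pi_j}{\pi_k}\ge\Big(1+\frac y2\Big)\Big(1-\frac ak\Big)\ge\Big(1+\frac y2\Big)\Big(1-\frac y{16}\Big)\ge1+\frac{5y}{16}>1+\delta .
\]
A successful run must therefore reveal more than $k/2$ nodes of $A$. The expected number revealed is at least $k/4$.

Order each list independently and uniformly at random. Nodes of $A$ appear only in the lists of seeds. While fewer than half the positions of such a list have been read, a new position holds a node of $A$ with conditional probability at most $2a/\Delta$. Later probes of that list find at most $a$ nodes of $A$, which we charge to the $\Delta/2$ probes already made there. If $q$ is the expected number of probes, the expected number of nodes of $A$ revealed is at most $4aq/\Delta\le4aq/k$. Hence $q\ge k^2/(16a)$.
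\end{proof}

For constant $\delta$, this matches Theorem~\ref{thm:main} for conductances from order $1/k$ up to a constant. Scaling down the weights of the edges that leave $R$ extends the bound, for neighbor sampling, to all smaller conductances. The theorem also gives $\Omega(\vol(T)/d)$ for minimum degree $d=a$, which matches Theorem~\ref{thm:simple} on these graphs when $\phi(T)d\ge1$.

Taking $a=1$ and $b=\lfloor k/16\rfloor$ shows that exact minimization needs $\Omega(\vol(R))$ probes even when $\phi(T)$ is constant. Against a deterministic algorithm, an adversary can place the nodes of $A$ in the positions of each list that are read last. The algorithm must then read almost all of at least $k/(2a)$ lists. For $a=b=1$ this is again $\Omega(\vol(R))$, even with $\delta=1/4$.

The deterministic bound also holds at constant conductance. Take $a=b=\lfloor k/16\rfloor$, and let the adversary choose the edges between $R$ and $A$ as the algorithm runs, as follows. Replace $A$ by $\lfloor k/a\rfloor$ groups of $a$ nodes, each joined completely to its own group of $a$ seeds. The first $a$ seeds whose lists are read far enough to expose a node of $A$ are all assigned to the first group. Finding a second group then takes $\Omega(ak)=\Omega(\vol(R))$ probes. For $k$ divisible by $16$ this graph is an instance of the construction above, so an output using only one group is not a $5/4$-approximation.

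\section{Conclusions and Future Work}
Seed-penalized conductance can be minimized to within $1+\delta$ at a cost set by the effective size and conductance of the target, whatever the degrees and weights. For fixed $\delta$, the probe complexity is $N/\phi_0$ up to logarithmic factors. The dependence on $\delta$ lies between $\delta^{-1}$ and $\delta^{-3}$, and we have not determined it. We also do not know whether the probe bound of Theorem~\ref{thm:simple} can be matched in runtime. Our results are asymptotic and have not been tested experimentally. Since the meta-procedure needs only degrees, neighbor samples and a standard flow solver, it may be useful for dense similarity graphs that are never stored explicitly.

\end{document}
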